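# Bounds on the Conditional Information Variance via Maximal Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the conditional information variance $V=\mathbb E[\mathrm{Var}(\iota(X;Y)|X)]$ can be when the noise $Y|X$ is log-concave on $\mathbb R^k$ and the input $X$ is arbitrary. For $k=1$, it is shown that $V\le 8.12$. For $k=2$ there is no universal bound, even for Gaussian noise. If the principal standard deviations of the noise lie in $[1,r]$, the supremum of $\sqrt V$ is $\frac12\log\log r+O(1)$. This value is reached by the capacity-achieving inputs of a channel built from a Besicovitch set. For every $k\ge2$, the worst-case exponential moment of order $1/k$ of the lower deviation of the information density is $r^{o(1)}$ if and only if the Kakeya maximal conjecture holds in $\mathbb R^k$. All upper bounds come from one inequality, which controls the fluctuations of the information density by a maximal operator that does not depend on the input distribution.

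## I. Introduction

The information density $\iota(X;Y)$ is a central random variable in information theory. Its mean is the mutual information, and its fluctuation due to the noise is measured by the conditional information variance
$$V=\mathbb E\big[\mathrm{Var}(\iota(X;Y)\,|\,X)\big].$$
At a capacity-achieving input, $V$ is the channel dispersion [2]. Zieder, Dytso and Cardone [1] showed that the same conditional variance yields a lower bound on the minimum mean squared error (MMSE) for every input distribution. Their argument needs a Poincaré inequality for the noise, which strong log-concavity supplies.

We ask how large $V$ can be when the noise is log-concave and nothing is assumed about the input. A *channel* is a jointly measurable family of probability density functions (pdfs) $w_x$ on $\mathbb R^k$, indexed by a Borel subset of a Euclidean space. With $f=\mathbb E[w_X]$ the output pdf,
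$$\iota(x;y)=\log\frac{w_x(y)}{f(y)}.$$
The channel is *log-concave* if every $w_x$ is log-concave. The noise need not be additive: its shape and its covariance matrix $\Sigma_x$ may depend on $x$. For $r\ge3$, let $\mathcal C_k(r)$ be the class of log-concave channels with
$$\mathsf I\preceq\Sigma_x\preceq r^2\,\mathsf I\qquad\text{for all }x,$$
and let $V_k(r)$ be the supremum of $V$ over $\mathcal C_k(r)$ and over all input distributions.

### A. Related Work

Three lines of work bear on the question.

The *first* uses the Poincaré inequality. For additive Gaussian noise of covariance $\sigma^2\mathsf I$, the bound of [1] reads $V\le \mathrm{mmse}(X|Y)/\sigma^2$, and hence $V\le k$. Polyanskiy and Verdú [3] used the same tool for inputs induced by codes. For a Gaussian channel in $\mathcal C_k(r)$, it gives
$$V\le r^2\,\mathbb E\|\nabla_y\iota(X;Y)\|^2\le kr^2 .$$
This estimate is polynomial in $r$, and the method relies on smoothness of the noise.

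The *second* concerns varentropy. If $Y$ has a log-concave pdf $w$ on $\mathbb R^k$, then $\mathrm{Var}(\log w(Y))=O(k)$ [4], and the sharp bound, due to Nguyen and Wang, is $k$; see [5]. This controls the term $\log w_X(Y)$ of the information density. It does not control $\log f(Y)$, since a mixture need not be log-concave.

The *third* is the theory of maximal functions, from which we borrow several ideas. The link between maximal functions and the mean oscillation of logarithms is classical [6]. Our extremal channel adapts the binary-digit Besicovitch construction of Keich [7], whose higher-dimensional analogues appear in [8]. Its analysis uses Córdoba's $L^2$ argument [9]. The projective map and the change of scale $\delta\mapsto\delta^2$ used for Theorem 4 come from Tao's comparison of the Kakeya and Nikodym maximal functions [10]. Entropy inequalities that would imply the Kakeya set conjecture are studied in [11]. We know of no earlier connection between these problems and the fluctuations of the information density.

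### B. Contributions and Outline

Section II states a general bound on the fluctuations of $\iota$ (Theorem 1). It then proves a universal bound for $k=1$ and the estimate
$$\sqrt{V_2(r)}=\tfrac12\log\log r+O(1)$$
(Theorems 2 and 3). It also establishes the equivalence with the Kakeya maximal conjecture (Theorem 4) and shows that $V_3(r)=o(\log^2r)$. We do not determine the best constant for $k=1$ or the order of $V_k(r)$ for $k\ge3$. Section III proves Theorem 1 and gives an application to memoryless channels.

### C. Notation

Logarithms are natural. We write $|E|$ for Lebesgue measure, $\nu$ for the uniform probability measure on the unit sphere, and $h$ for differential entropy. Operators act on nonnegative functions, and $\|\mathcal A\|_p$ is the norm of $\mathcal A$ on $L^p$. The symbol $G$ denotes a standard normal variable and $Z$ a standard normal variable or vector; they are independent of each other and of the input. Constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $k$ and on the exponent $p$, unless stated otherwise.

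## II. New Bounds on the Conditional Information Variance

For a channel and an exponent $p>1$, define the maximal operator
$$\mathcal M_pg(y)=\sup_x\; w_x(y)^{1/p}\int w_x(z)^{1-1/p}g(z)\,dz .$$
It does not depend on the input distribution. Let $Y,Y'$ be conditionally independent outputs given $X$, and put $\Delta=\iota(X;Y)-\iota(X;Y')$, so that $V=\frac12\mathbb E[\Delta^2]$. Our upper bounds rest on the following theorem, which is proved in Section III.

**Theorem 1.** *For every channel, every input distribution and every $p>1$,*
$$\cosh^2\!\big(\sqrt V/p\big)\le\mathbb E\big[e^{\Delta/p}\big]\le\|\mathcal M_p\|_p. \tag{1}$$
*Consequently, if $\|\mathcal M_p\|_p<\infty$ and $\iota=\iota(X;Y)$, then*
$$\sqrt V\le\frac p2\log\big(4\|\mathcal M_p\|_p\big),\qquad \mathbb E\big[e^{(\mathbb E[\iota|X]-\iota)/p}\big]\le\|\mathcal M_p\|_p. \tag{2}$$

### A. Maximal Inequalities

We will compare $\mathcal M_p$ with three classical operators.

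- *Hardy–Littlewood operator.* On $\mathbb R$, let $\mathcal Hg(y)$ be the supremum of the averages of $g$ over intervals containing $y$. Then $\|\mathcal H\|_2=1+\sqrt2$ [12].

- *Directional operator.* For a set $\Omega$ of $N\ge2$ unit vectors in $\mathbb R^2$, let
$$\mathcal D_\Omega g(y)=\sup_{u\in\Omega,\ s>0}\frac1{2s}\int_{-s}^sg(y+tu)\,dt .$$
Then $\|\mathcal D_\Omega\|_p\lesssim(\log N)^{1/p}$ for $p>2$. This is due to Katz [13]; see also [14, Eq. (1.4)].

- *Kakeya operator.* Let $k\ge2$. A $\delta$-tube is the $\delta$-neighborhood of a unit segment. Let $\mathcal K_\delta g(\theta)$ be the supremum of the averages of $g$ over $\delta$-tubes parallel to $\theta$, and set
$$K_p(r)=\sup_{1/r\le\delta\le1}\|\mathcal K_\delta\|_{L^p(\mathbb R^k)\to L^p(\nu)}.$$
The Kakeya maximal conjecture in $\mathbb R^k$ asserts that $K_k(r)=r^{o(1)}$. It holds for $k=2$ [9]. The case $k=3$ is the main result of the recent preprint [16], on which we do not rely.

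We also use the following standard envelope [17, Lemma 13]. There are $A,b>0$, depending only on $k$, such that every log-concave pdf with zero mean and identity covariance is at most $Ae^{-b\|z\|}$ at each $z$. For $p\ge2$ we have $1-1/p\ge1/p$. An affine change of variables and the triangle inequality therefore give, for every log-concave channel,
$$w_x(y)^{1/p}\,w_x(y+z)^{1-1/p}\lesssim\psi_x(z):=\frac{e^{-\beta\|\Sigma_x^{-1/2}z\|}}{\sqrt{\det\Sigma_x}},\qquad\beta=\frac bp. \tag{3}$$
Hence $\mathcal M_pg\lesssim\sup_x\psi_x*g$.

### B. Upper Bounds in Dimensions One and Two

**Theorem 2.** *Consider a log-concave channel with an arbitrary input.*

1. *If $k=1$, then $\cosh\sqrt V\le3+4\sqrt2$. In particular, $V\le8.12$.*
2. *If $k=2$ and every $\Sigma_x$ has condition number at most $r^2$, where $r\ge3$, then $\sqrt V\le\frac12\log\log r+O(1)$.*

*Proof.* 1) Fix $w=w_x$ and let $\bar w=\sup w$. For $t>0$, the set $I_t=\{w\ge\bar we^{-t}\}$ is an interval. Its length $\ell(t)$ is concave in $t$ by log-concavity, and $\bar w\int_0^\infty\ell(t)e^{-t}dt=1$. If $w(y)=\bar we^{-s}>0$, then
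$$
\begin{aligned}
\sqrt{w(y)}\int\sqrt w\,g&\overset{(a)}=\bar w\int_0^\infty e^{-(t+s/2)}\Big(\int_{I_{2t}}g\Big)dt\\
&\overset{(b)}\le\mathcal Hg(y)\,\bar w\int_0^\infty e^{-(t+s/2)}\,\ell(2t+s)\,dt\\
&\overset{(c)}\le2\,\mathcal Hg(y)\,\bar w\int_{s/2}^\infty e^{-u}\ell(u)\,du\le2\,\mathcal Hg(y).
\end{aligned}
$$
Here (a) is the layer-cake formula for $\sqrt w$; (b) holds because $I_{2t+s}$ contains both $I_{2t}$ and $y$; and (c) uses $\ell(2u)\le2\ell(u)$, which follows from concavity. Thus $\|\mathcal M_2\|_2\le2+2\sqrt2$. The claim follows from (1) and the identity $\cosh\sqrt V=2\cosh^2(\sqrt V/2)-1$.

2) Let $\Omega$ consist of $4\lceil r\rceil$ equally spaced unit vectors, and let $\Omega_0$ consist of the two coordinate vectors. Fix $x$, and let $\sigma_1^2\ge\sigma_2^2$ be the eigenvalues of $\Sigma_x$, with orthonormal eigenvectors $e_1,e_2$. Choose $u_1\in\Omega$ with $\|u_1-e_1\|\le1/r$, and $u_2\in\Omega_0$ with $|\det(u_1,u_2)|\ge1/\sqrt2$.

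If $z=a_1u_1+a_2u_2$, Cramer's rule gives
$$|a_1|\le\sqrt2\,\|z\|,\qquad|a_2|\le\sqrt2\,\big(|\langle z,e_2\rangle|+\|z\|/r\big).$$
Since $r\sigma_2\ge\sigma_1$, it follows that $|a_1|/\sigma_1+|a_2|/\sigma_2\le5\|\Sigma_x^{-1/2}z\|$. Therefore
$$\psi_x*g(y)\le\iint g(y+a_1u_1+a_2u_2)\prod_{i=1}^2\frac{e^{-\beta|a_i|/(5\sigma_i)}}{\sigma_i}\,da_1\,da_2 .$$
Each factor in the product is a constant multiple of a mixture of uniform pdfs on centered intervals. Hence $\mathcal M_3g\lesssim\mathcal D_\Omega\mathcal D_{\Omega_0}g$, and so $\|\mathcal M_3\|_3\lesssim(\log r)^{1/3}$. Now apply (2) with $p=3$. ∎

**Remark 1.** The MMSE bound in [1, Thm. 2] is $\rho^2\,\mathbb E[\kappa(X)\mathrm{Var}(\iota|X)]$, where $\kappa(x)$ is a Poincaré constant and $\rho$ depends on the sufficient statistic. For scalar log-concave noise, Theorem 2 shows that no prior can raise this bound above $8.12\,\rho^2\sup_x\kappa(x)$.

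### C. Tightness in the Plane

The next result shows that the term $\frac12\log\log r$ is exact. The idea is to place thin Gaussians along lines that are separated in one half-space and overlap heavily in the other. The noise then erases part of the input with probability $1/2$.

**Theorem 3.** *For $k\ge2$ and $r\ge3$, there is a channel in $\mathcal C_k(r)$ with finitely many inputs and Gaussian $w_x$ such that*
$$\sqrt V\ge\frac{k-1}2\log\log r-O(1)$$
*for the uniform input and for every capacity-achieving input. In particular, $\sqrt{V_2(r)}=\frac12\log\log r+O(1)$.*

*Proof.* Let $n=\lfloor\log_2(r/(2k))\rfloor$. We may assume $n\ge2$. For $b\in\{0,1\}^n$, define the line
$$\ell_b(t)=\sum_{j=1}^nb_j\,2^{n-j}(t-t_j),\qquad t_j=\log(j/n).$$
The slopes of these lines run through $0,1,\dots,2^n-1$, each exactly once. The input is a tuple $X=(B^1,\dots,B^{k-1})$ of such strings, and the output is
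$$Y=\sqrt{2k}\,(2^nG,S_1,\dots,S_{k-1}),\qquad S_i=\ell_{B^i}(G)+Z_i .$$
Given $X$, the output is Gaussian with covariance $2k\,\mathsf A\mathsf A^{\mathsf T}$, where $\mathsf A=\begin{bmatrix}2^n&0\\a&\mathsf I\end{bmatrix}$ and $a$ is the vector of slopes. The Frobenius norms of $\mathsf A$ and $\mathsf A^{-1}$ are at most $2^n\sqrt{2k}$ and $\sqrt{2k}$, respectively. Hence the channel belongs to $\mathcal C_k(r)$.

The variable $G$ is observed and is independent of $X$. Therefore $\mathbb E[\iota\,|\,G=t]=I(X;S\,|\,G=t)$. Put $I_\pm=\mathbb E[\iota\,|\,\pm G>0]$. The Cauchy–Schwarz inequality gives
$$\sqrt V\ge\mathbb E\big[\mathrm{sign}(G)\,(\iota-\mathbb E[\iota|X])\big]=\frac{I_+-I_-}2=I(X;Y)-I_- . \tag{4}$$

*Step 1: an upper bound on $I_-$ for every input.* Fix $t<0$, and let $u=e^t$ and $J=\lfloor nu\rfloor$. For $j>J$,
$$0<t_j-t=\log\frac j{nu}\le\frac{j-J}{nu}.$$
Since $\sum_{i\ge1}i2^{-i}=2$, fixing $b_1,\dots,b_J$ confines $\ell_b(t)$ to an interval of length $2^{n-J+1}/(nu)$. For any random string $B$ we obtain
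$$
\begin{aligned}
I(B;\ell_B(t)+Z)&\overset{(a)}\le J\log2+\frac12\log\Big(1+\frac{4^{n-J}}{n^2u^2}\Big)\\
&\le\log\Big(2^J+\frac{2^n}{nu}\Big)\overset{(b)}\le\log\frac{2^n}{n\,u(1-u)} .
\end{aligned}
$$
Here (a) combines the chain rule with the Gaussian capacity bound, and (b) uses $2^{n-J}\ge n-J\ge n(1-u)$.

The $S_i$ are independent given $(X,G)$, so $I(X;S\,|\,G=t)$ is at most the sum of $k-1$ such terms. The function $\log(e^t(1-e^t))$ is integrable against the Gaussian measure on $t<0$. Hence
$$I_-\le(k-1)(n\log2-\log n)+O(1). \tag{5}$$

*Step 2: a lower bound on $I(X;Y)$ for the uniform input.* Let $B,B'$ be independent uniform strings, and set
$$c(t)=\mathbb E\big[e^{-(\ell_B(t)-\ell_{B'}(t))^2/4}\big].$$
The pdf of $\ell_B(t)+Z$ has squared $L^2$ norm $c(t)/\sqrt{4\pi}$. By Jensen's inequality,
$$I(B;\ell_B(t)+Z)\ge-\log c(t)-\tfrac12\log(e/2). \tag{6}$$
For the uniform input, $I(X;S\,|\,G=t)$ is $k-1$ times the left side of (6).

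Let $t>0$. The numbers $t-t_j$ are positive and decrease in $j$. If $b$ and $b'$ first differ at position $j$, then
$$|\ell_b(t)-\ell_{b'}(t)|\ge(t-t_j)\Big(2^{n-j}-\sum_{i=j+1}^n2^{n-i}\Big)\ge t .$$
Thus $c(t)\le2^{-n}\sum_{m\in\mathbb Z}e^{-m^2t^2/4}\le2^{-n}(1+2\sqrt\pi/t)$, and (6) gives
$$I_+\ge(k-1)\,n\log2-O(1).$$

For the other half-line, note that $\mathbb E[e^{-(dG+s)^2/4}]\le\sqrt2/|d|$ for all $d\ne0$ and $s\in\mathbb R$. The slopes are distinct integers, so
$$\mathbb E[c(G)]\le2^{-n}\Big(1+2\sqrt2\sum_{d=1}^{2^n-1}\frac1d\Big)\le4n2^{-n}.$$
Hence $\mathbb E[c(G)\,|\,G<0]\le8n2^{-n}$. By (6) and Jensen's inequality, $I_-\ge(k-1)(n\log2-\log n)-O(1)$. Averaging the bounds on $I_+$ and $I_-$ yields
$$I(X;Y)\ge(k-1)\big(n\log2-\tfrac12\log n\big)-O(1). \tag{7}$$

Inequality (7) then also holds for every capacity-achieving input. Substituting (5) and (7) into (4) gives $\sqrt V\ge\frac{k-1}2\log n-O(1)$, and $\log n=\log\log r+O(1)$. The last claim follows from Theorem 2. ∎

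### D. Higher Dimensions and the Kakeya Conjecture

For $k\ge2$, define
$$\Lambda_k(r)=\sup\ \mathbb E\big[e^{(\mathbb E[\iota|X]-\iota)/k}\big],$$
where the supremum is over $\mathcal C_k(r)$ and over all inputs. Jensen's inequality gives $\Lambda_k(r)\ge1$. By Markov's inequality, this quantity controls the lower tail of the information density:
$$\mathbb P\big(\iota\le\mathbb E[\iota|X]-t\big)\le\Lambda_k(r)\,e^{-t/k}.$$

**Theorem 4.** *For $k\ge2$ and $r\ge3$,*
$$\frac{K_k(\sqrt{r/2})}{(\log r)^{1/k}}\lesssim\Lambda_k(r)\lesssim\big(K_k(r)\log r\big)^k .$$
*Hence $\Lambda_k(r)=r^{o(1)}$ if and only if the Kakeya maximal conjecture holds in $\mathbb R^k$. Both statements remain true if the supremum is restricted to the single Gaussian channel*
$$Y=m+Gv+Z,\qquad X=(m,v)\in\mathbb R^k\times\mathbb R^k,\quad\|v\|^2\le r^2-1. \tag{8}$$

*Proof.* The upper bound follows from (2) and the next lemma, which is proved in Appendix A.

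**Lemma 1.** *For $k\ge2$ and $p\ge2$, every channel in $\mathcal C_k(r)$ satisfies $\|\mathcal M_p\|_p\lesssim(K_p(r)\log r)^k$.*

For the lower bound, let $\Lambda$ denote the supremum for the channel (8). Fix $1\le L\le\sqrt{r/2}$, and put $\delta=1/L$ and $R=L^2$. We claim that for all $g_0\ge0$ and $\lambda>0$,
$$\lambda^k\,\nu(\Theta)\lesssim\Lambda^k\|g_0\|_k^k,\qquad\Theta=\{\mathcal K_\delta g_0>\lambda\}. \tag{9}$$
This suffices. Indeed, if $\|g_0\|_k=1$, Hölder's inequality gives $\mathcal K_\delta g_0\lesssim L$. Integrating (9) over $1\le\lambda\lesssim L$ then gives $\int(\mathcal K_\delta g_0)^k\,d\nu\lesssim\Lambda^k\log r$.

*Step 1: the input distribution.* Every $\delta$-tube lies in a ball of radius $3+\sqrt k$ centered at a point of $\mathbb Z^k$, and these balls have bounded overlap. By a union bound and translation, we may assume that $g_0$ is supported in the ball centered at the origin. We may also assume $\|g_0\|_k=1$ and $\nu(\Theta)>0$.

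Let $\theta_1,\dots,\theta_N$ be a maximal $\delta$-separated subset of $\Theta$, so that $N\gtrsim\nu(\Theta)L^{k-1}$. Put $g(y)=g_0(y/L)/L$. Then $g^k$ is a pdf. For each $j$ there is a point $m_j$, with $\|m_j\|\lesssim L$, such that the 1-neighborhood $T_j$ of the segment $\{m_j+s\theta_j:|s|\le L/2\}$ satisfies $\int_{T_j}g\gtrsim\lambda$.

The input is drawn from one of two branches, each with probability $1/2$.

- In branch 1, $v=0$ and $m$ has pdf $g^k$.
- In branch 2, $J$ is uniform on $\{1,\dots,N\}$, $U$ is uniform on the unit ball of $\theta_J^\perp$, and $(m,v)=(m_J,\,R\theta_J+LU)$.

This input is admissible because $\|v\|^2\le2R^2\le r^2-1$.

*Step 2: the conditional exponential moment in branch 2.* Fix $x$ in branch 2, and let $T_J^+$ be the 1-neighborhood of $T_J$. A point $y\in T_J^+$ has the form
$$y=m_J+s\theta_J+e=m_J+\frac sR\,v+\Big(e-\frac{sL}RU\Big),\qquad|s|\le\frac L2,\quad\|e\|\le2 .$$
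Thus $y$ arises in (8) from bounded values of $G$ and $Z$, which means that $\|\Sigma_x^{-1/2}(y-m_J)\|\lesssim1$. Since $\det\Sigma_x=1+\|v\|^2\le3R^2$, we get $w_x\gtrsim1/R$ on $T_J^+$.

Let $\varphi$ be the pdf of $Z$. Branch 1 and Jensen's inequality give $2f\ge g^k*\varphi\ge(g*\varphi)^k$. Hence
$$\mathbb E\big[e^{-\iota/k}\,\big|\,X=x\big]=\int w_x^{1-1/k}f^{1/k}\gtrsim R^{-\frac{k-1}k}\int_{T_J^+}g*\varphi\gtrsim\lambda R^{-\frac{k-1}k}. \tag{10}$$

*Step 3: the mean of $\iota$ in branch 2.* In this step, all entropies and mutual informations are conditioned on branch 2.

The distance from $\theta_J$ to the line spanned by $Y$ is at most
$$\Big\|\theta_J-\frac Y{RG}\Big\|\le\frac LR+\frac{\|m_J\|+\|Z\|}{R|G|}\lesssim\delta W,\qquad W=1+\frac{1+\|Z\|}{|G|}.$$
Order the $\theta_j$ by their distance to this line, breaking ties by index, and let $Q$ be the rank of $\theta_J$. Separation gives $Q\lesssim W^{k-1}$. Since $(Y,Q)$ determines $J$, comparing the law of $Q$ with the law $6/(\pi^2i^2)$, $i\ge1$, gives
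$$H(J|Y)\le H(Q)\le2\,\mathbb E[\log Q]+\log(\pi^2/6)=O(1).$$

Next, the components of $Gv$ along $\theta_J$ and $\theta_J^\perp$ are $RG$ and $LGU$. Since $\mathbb E[\log|G|]$ is finite,
$$h(Y|J)\ge h(Gv|J)=\log R+(k-1)\log L+O(1).$$
Also $h(Y|X)\le\log R+O(1)$. Therefore
$$
\begin{aligned}
\mathbb E[\iota\,|\,\text{branch 2}]&\overset{(a)}\ge h(Y)-h(Y|X)=I(J;Y)+h(Y|J)-h(Y|X)\\
&\ge\log(NL^{k-1})-O(1)\\
&\ge\log\big(\nu(\Theta)R^{k-1}\big)-O(1),
\end{aligned}\tag{11}
$$
where (a) drops the relative entropy between the output pdf of branch 2 and $f$.

Finally, (10), Jensen's inequality and (11) give
$$\Lambda\ge\mathbb E\Big[e^{\mathbb E[\iota|X]/k}\,\mathbb E[e^{-\iota/k}|X]\Big]\gtrsim\lambda R^{-\frac{k-1}k}e^{\mathbb E[\iota\,|\,\text{branch 2}]/k}\gtrsim\lambda\,\nu(\Theta)^{1/k}.$$
This is (9). ∎

**Remark 2.** The order $1/k$ cannot be increased. In (8), take $m=0$, and let $v$ be $0$ or $R\theta$ with equal probabilities, where $\theta\sim\nu$ and $R=r/2$. Let $s\in(0,1)$. Integrating over the unit ball shows that $\mathbb E[e^{-s\iota}|X]\gtrsim R^{s-1}$ when $v\neq0$. Moreover,
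$$\mathbb E[\iota\,|\,v\ne0]\ge h(RG\theta)-\log R-O(1)=(k-1)\log R-O(1).$$
The exponential moment of order $s$ is therefore $\gtrsim r^{ks-1}$.

For the variance, an estimate weaker than the maximal conjecture is enough.

**Corollary 1.** *For every $k\ge2$, $V_k(r)=O(\log^2r)$, and the Kakeya maximal conjecture in $\mathbb R^k$ implies $V_k(r)=o(\log^2r)$. Unconditionally, $V_3(r)=o(\log^2r)$.*

*Proof.* By (2) and Lemma 1, for $p\ge2$,
$$\sqrt{V_k(r)}\le\frac k2\log\big(K_p(r)^p\big)+O(\log\log r). \tag{12}$$
Hölder's inequality gives $K_p(r)^p\lesssim r^{k-1}$, which proves the first claim. The second follows by taking $p=k$.

For $k=3$ we use the theorem of Wang and Zahl [15, Thm. 1.2]. For every $\epsilon>0$ there is $q>1$ such that the following holds for small $\delta$. If $\delta$-tubes $T$ in the unit ball have $\delta$-separated directions, and $E_T\subseteq T$ satisfy $|E_T|\ge\lambda|T|$, then $|\bigcup_TE_T|\ge\delta^\epsilon\lambda^q\sum_T|T|$.

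From here on, constants may depend on $\epsilon$. Localizing to unit balls and choosing a maximal separated set of directions, as in Step 1 above, gives
$$\nu\{\mathcal K_\delta1_E>\lambda\}\lesssim\delta^{-\epsilon}\lambda^{-q}|E|.$$
For $\delta$ bounded away from zero, this inequality is immediate.

Since $g\le\lambda/2+\sum_{j\ge0}2^j\lambda\,1_{\{g>2^{j-1}\lambda\}}$, the inequality $\mathcal K_\delta g>\lambda$ forces $\mathcal K_\delta1_{\{g>2^{j-1}\lambda\}}>4^{-j-1}$ for some $j$. Hence
$$\nu\{\mathcal K_\delta g>\lambda\}\lesssim\delta^{-\epsilon}\sum_{j\ge0}4^{qj}\,\big|\{g>2^{j-1}\lambda\}\big| .$$
Integrating against $p\lambda^{p-1}d\lambda$ with $p=2q+1$ gives $K_p(r)^p\lesssim r^\epsilon$. By (12), $\limsup_{r\to\infty}\sqrt{V_3(r)}/\log r\le3\epsilon/2$, and $\epsilon$ is arbitrary. ∎

## III. Proof of Theorem 1 and an Application

We begin with the second inequality in (1). All integrals in $y$ are over $\{f>0\}$. We have
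$$
\begin{aligned}
\mathbb E\big[e^{\Delta/p}\big]&\overset{(a)}=\mathbb E\int\frac{w_X(y)}{f(y)^{1/p}}\Big(w_X(y)^{1/p}\int w_X^{1-1/p}f^{1/p}\Big)dy\\
&\overset{(b)}\le\int f^{1-1/p}\,\mathcal M_p\big(f^{1/p}\big)\overset{(c)}\le\|\mathcal M_p\|_p .
\end{aligned}
$$
Here (a) uses the conditional independence of $Y$ and $Y'$; (b) uses the definition of $\mathcal M_p$ and $\mathbb E[w_X]=f$; and (c) is Hölder's inequality together with $\int f=1$.

For the first inequality in (1), we may assume that $V>0$ and $\mathbb E[e^{\Delta/p}]<\infty$. Since $\Delta$ is symmetric, all moments $\mu_j=\mathbb E[\Delta^j]$ are then finite. With $\xi=\iota-\mathbb E[\iota|X]$, we have $\mu_2=2V$ and
$$\mu_4=2\,\mathbb E[\xi^4]+6\,\mathbb E\big[(\mathbb E[\xi^2|X])^2\big]\ge8V^2 .$$
By the Cauchy–Schwarz inequality, the ratios $\mu_{2j+2}/\mu_{2j}$ are nondecreasing in $j$. They are therefore at least $4V$ for $j\ge1$, so that $\mu_{2j}\ge\frac12(4V)^j$. Consequently,
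$$\mathbb E\big[e^{\Delta/p}\big]=\mathbb E[\cosh(\Delta/p)]\ge1+\frac12\Big(\cosh\frac{2\sqrt V}p-1\Big)=\cosh^2\frac{\sqrt V}p .$$

The first bound in (2) follows from $\cosh^2t\ge e^{2t}/4$. The second follows from Jensen's inequality applied to $e^{\Delta/p}$ conditionally on $(X,Y')$. ∎

### A. Example: Memoryless Log-Concave Channels

**Corollary 2.** *Suppose that, given $X$, the coordinates $Y_1,\dots,Y_k$ are independent with log-concave pdfs. Then $V\le8.12\,k$ for every input distribution.*

*Proof.* Let $Y_{-i}$ be $Y$ without its $i$th coordinate. The Efron–Stein inequality [18, Thm. 3.1], applied conditionally on $X$, gives
$$V\le\sum_{i=1}^k\mathbb E\big[\mathrm{Var}(\iota(X;Y)\,|\,X,Y_{-i})\big].$$
Given $Y_{-i}$, the difference $\iota(X;Y)-\iota(X;Y_{-i})$ is the information density of the scalar channel $X\to Y_i$ with input distribution $P_{X|Y_{-i}}$. By Theorem 2, each term of the sum is at most $8.12$. ∎

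Corollary 2 applies to every code on a memoryless channel with log-concave noise. It also covers normal observations with arbitrary unknown means and variances, including the unknown-variance model of [1, Sec. III] under any prior. In particular, Gaussian noise with fixed principal axes has $V\le8.12\,k$ however much its variances vary. The growth in Theorem 3 requires the input to rotate those axes.

## Appendix A: Proof of Lemma 1

Let $\chi$ be the uniform pdf on the unit ball. For $L\in\{1,2,4,\dots\}$, define
$$\mathcal N_Lg(y)=\sup_{\|\theta\|=1}\frac1L\int_L^{2L}(\chi*g)(y+s\theta)\,ds,$$
and let $\mathcal N_0g(y)$ be the integral of $g$ over the ball of radius 2 about $y$.

*Step 1: $\|\mathcal N_L\|_p\lesssim K_p(L)$ for $L\ge1$.* We follow the projective argument of [10]. Put $\delta=1/L$. After rescaling space by $\delta$, it suffices to bound
$$\widetilde{\mathcal N}g(y)=\delta^{1-k}\sup_\theta\int_{T(y,\theta)}g,$$
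where $T(y,\theta)$ is the $\delta$-neighborhood of $\{y+s\theta:1\le s\le2\}$.

Let $\delta_0=1/(2\sqrt k)$. If $\delta>\delta_0$, Young's inequality gives $\|\widetilde{\mathcal N}\|_p\lesssim1\lesssim K_p(L)$. Suppose then that $\delta\le\delta_0$. Every unit vector has a coordinate of modulus at least $2\delta_0$. By symmetry, we may restrict the supremum to $\theta=\theta_k(b,1)$ with $\theta_k\ge2\delta_0$, so that $\|b\|\le\sqrt k$.

Take $y=(a,0)$ with $a\in\mathbb R^{k-1}$ and $\|a\|\le1$. Every $(z,t)\in T(y,\theta)$ lies in
$$F=\{(z,t):\|z\|\le4,\ \delta_0\le t\le3\}$$
and satisfies $\|z-a-tb\|\le(1+\sqrt k)\delta$. The involution $\Psi(z,t)=(z/t,1/t)$ has Jacobian comparable to 1 in absolute value on $F$. It maps $T(y,\theta)$ into
$$\{(z',u):\ 1/3\le u\le1/\delta_0,\ \|z'-b-ua\|\lesssim\delta\}.$$
This set is covered by $O(1)$ $\delta$-tubes parallel to $\omega(a)=(a,1)/\|(a,1)\|$. With $\tilde g=(g1_F)\circ\Psi$, we obtain $\widetilde{\mathcal N}g(a,0)\lesssim\mathcal K_\delta\tilde g(\omega(a))$. Since $\omega$ is bi-Lipschitz on the unit ball,
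$$\int_{\|a\|\le1}\widetilde{\mathcal N}g(a,0)^p\,da\lesssim K_p(L)^p\int_Fg^p .$$
Applying this to $g(\cdot+v)$ and integrating over $v\in\mathbb R^k$ completes Step 1.

*Step 2: domination of $\mathcal M_p$.* Fix $x$. Let $\sigma_i^2\in[1,r^2]$ be the eigenvalues of $\Sigma_x$, with orthonormal eigenvectors $e_i$. Since $\Sigma_x\succeq\mathsf I$, the kernel $\psi_x$ in (3) changes by at most a constant factor under shifts of length at most $k$. Hence $\psi_x\lesssim\psi_x*\chi^{*k}$, where $\chi^{*k}$ is the $k$-fold convolution. With $\gamma=\beta/\sqrt k$, we also have
$$\psi_x(z)\le\prod_{i=1}^k\sigma_i^{-1}e^{-\gamma|\langle z,e_i\rangle|/\sigma_i}.$$
Therefore $\psi_x*g\lesssim\mathcal A_1\cdots\mathcal A_kg$, where
$$\mathcal A_ig(y)=\int_{\mathbb R}\frac{e^{-\gamma|s|/\sigma_i}}{\sigma_i}\,(\chi*g)(y+se_i)\,ds .$$
Splitting this integral into $|s|\le1$ and the dyadic ranges $L\le|s|\le2L$ gives
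$$\mathcal A_ig\lesssim\mathcal N_0g+\sum_{L}\frac L{\sigma_i}e^{-\gamma L/\sigma_i}\mathcal N_Lg\lesssim\mathcal Ng:=\mathcal N_0g+\sum_Le^{-\gamma L/(2r)}\mathcal N_Lg .$$
The operator $\mathcal N$ is monotone and does not depend on $x$. Thus $\mathcal M_pg\lesssim\mathcal N^kg$.

It remains to bound $\|\mathcal N\|_p$. There are $O(\log r)$ dyadic values $L\le r$, and each has $K_p(L)\le K_p(r)$. For $L>r$, enlarging thinner tubes to radius $1/r$ gives $K_p(L)\lesssim(L/r)^{k-1}K_p(r)$, and the weights $e^{-\gamma L/(2r)}$ make the total contribution of these terms $O(K_p(r))$. By Step 1, $\|\mathcal N\|_p\lesssim K_p(r)\log r$, and the lemma follows. ∎
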